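# An Arithmetic Filter That Keeps Cooperating Vehicles Outside All Collision Cones with Subpolynomial Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collision cone looks infinitely far ahead, so in a large fleet it ties the velocity of each vehicle to that of every other. We prove that cooperating vehicles can nevertheless follow any well-separated plan without entering a cone. We consider identical kinematic bicycles with bounded inputs in an obstacle-free plane. They share a clock and a frame, and start on a grid with a common velocity. Fix $\varepsilon,\delta\in(0,1)$, and let the nominal paths lie in a square of side $L$, stay $CL^\varepsilon$ apart, and have speed at most $(1-\delta)v_{\max}$. We construct a causal filter that tracks each path within $CL^\varepsilon$ and keeps every pair outside its collision cone at all times, although each vehicle knows only its own path. On a grid of sufficiently large constant spacing, any reconfiguration with displacements at most $d$ takes time $O(d+L^\varepsilon)$ under the same constraint. The construction uses number fields of high degree. Filters with a bounded number of simultaneous velocities need clearance $\Omega(L^{1/3})$.

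## I. Introduction

Two vehicles are outside each other's collision cone if they would never collide on holding their present velocities [1]. This condition is the safe set of the Collision-Cone Control Barrier Function (C3BF) [2]. It gives a fleet a strong guarantee: if every pair satisfies it, all inputs can be set to zero at once and no collision ever follows.

The guarantee appears to be expensive, since the cone forbids even a slow approach toward a distant vehicle. Many methods therefore weaken it, by a finite horizon [3], a parabolic boundary [4], or, in the shifted collision-cone CBF (SC3BF) of Kashiri and Yazıcıoğlu [5], an allowance on the closing rate. The simulations of [5] show a large gain over C3BF among obstacles that do not cooperate. They compare controllers, however, and leave open how much motion the cone itself rules out.

In a crowd one would expect it to rule out almost everything. At fixed density in a square of side $L$, the cones seen by one vehicle have total angle of order $L$. Lanes avoid them, because whole rows can slide along themselves. The difficulty is that all vehicles must be able to leave their lanes at once, each in its own direction, without ever pointing at one another.

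We show that this can be done with a loss smaller than any power of $L$. Our results concern identical cooperating bicycles in an obstacle-free plane, with a common clock and frame. The constructions start from grid points with a common velocity.

1. We construct a filter that turns separation in position into cone safety for all pairs. It needs clearance $O(L^\varepsilon)$ at nearly full speed, or constant clearance at speed $\Omega(L^{-\varepsilon})$. It uses no information about other vehicles.
2. We prove that a fleet on a grid of large constant spacing can be reconfigured in time $O(d+L^\varepsilon)$ without entering any cone, where $d$ is the largest displacement. This is optimal up to a constant factor when $d\ge L^\varepsilon$.
3. We prove that a filter with a bounded number of simultaneous velocities loses a power of $L$ in clearance or in speed.

## II. Background

### A. Bicycle Dynamics and the Collision Cone

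We use the model of [2], [5]. A vehicle has center of mass $p\in\mathbb R^2$, heading $\theta$ and speed $v$. With $V=v(\cos\theta,\sin\theta)$,

$$\dot p=V+v\beta(-\sin\theta,\cos\theta),\qquad \dot\theta=v\beta/\ell_r,\qquad \dot v=a. \tag{1}$$

A trajectory is *admissible* if $|a|\le a_{\max}$, $|\beta|\le\beta_{\max}$ and $0\le v\le v_{\max}$. Let $r$ be the combined safety radius. All five vehicle parameters are positive and fixed, and every constant below may depend on them. We choose the unit of length so that $r+2\ell_r=1$.

Two vehicles are *cone-safe* if

$$\|(p-p')+\tau(V-V')\|\ge r\qquad\text{for all }\tau\ge0. \tag{2}$$

This is the safe set of C3BF. It is contained in the safe set of SC3BF for every allowance [5].

### B. Cone Filters

A *nominal path* is a $\bar v$-Lipschitz map $q:[0,\infty)\to[0,L]^2$.

**Definition (Cone filter).** A *cone filter* with parameters $(L,D,\bar v)$ assigns to every nominal path $q$ an admissible trajectory $F(q)$, including its initial state, with three properties.

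- **(F1)** *Causality.* The state of $F(q)$ at time $t$ depends only on $q|_{[0,t]}$.
- **(F2)** *Tracking.* Its position satisfies $\|p(t)-q(t)\|\le D$ for all $t$.
- **(F3)** *Safety.* If $\|q-q'\|\ge D$ throughout $[0,t]$, then $F(q)$ and $F(q')$ are cone-safe at time $t$.

We call $D$ the *clearance*. Since (F3) concerns pairs, one filter serves a fleet of any size.

### C. Related Work: Cones and Coordinated Motion

Conflict resolution by optimization [6] chooses cone-safe velocities for one configuration. The reactive method of [7] preserves cone safety in a fleet whose vehicles observe one another. In geometry, Kuperberg [8] packed pairwise nonparallel cylinders with positive density. Benjamini, Shamov and Weiss [9] gave the points of $\mathbb Z^2$ distinct bounded velocities that keep them uniformly apart. In these two constructions each particle follows a single fixed line.

When only separation is required, Demaine et al. [10] reconfigure a grid of robots in time $O(d)$, and Guo and Yu [11] obtain small constants for random instances by using rows and columns as highways. Neither imposes (2). We know of no earlier result that maintains (2) during arbitrary maneuvers with subpolynomial loss.

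We borrow three ideas. Moving along rows and columns is standard [11]. Offsetting a vehicle at a right angle to its velocity is the principle of the roundabout [12], and a similar quarter turn appears in [9]. Excluding a quadratic relation by positivity in a totally real field of high degree follows Pohoata's construction for the minimal distance problem [13], in the spirit of Behrend [14].

## III. Proposed Method

### A. Proposed Moves

A *route* is a finite sequence of straight segments, called *flights*. The vehicles perform corresponding flights together. Two flights with relative starting point $\Delta$ and relative displacement $A$ are *clear* if

$$\|\Delta+\tau A\|\ge1\qquad\text{for all }\tau\in\mathbb R. \tag{3}$$

For $A\ne0$ this means $|\det(\Delta,A)|\ge\|A\|$. Two routes with equally many flights are clear if all corresponding flights are. Since (3) concerns a whole line, it can be checked at either end of a flight, and reversing two clear routes keeps them clear.

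Fix integers $m\ge1$ and $k\ge2$. Let $\mathcal W=\{w\in\mathbb Z^2:\|w\|\le k\}$ and $K=|\mathcal W|$. Number the elements of $\mathcal W$ by $c(w)\in\{0,\dots,K-1\}$, and define the offset

$$o(w)=\bigl(Kw_2+c(w),\,-Kw_1\bigr). \tag{4}$$

A *site* is a point of $s\mathbb Z^2$, where the integer $s$ is given by Proposition III.1.

**Definition (Move).** The *move* from a site $P$ with direction $w\in\mathcal W$ and integer *stride* $b\ge1$ has three parts:

1. the *switch*, a route from $P$ to $P+o(w)$;
2. the *cruise*, one flight with displacement $bsw$;
3. the switch of the site $P+bsw$ for the same $w$, in reverse.

The switch is the main construction. Give the row at height $y$ a horizontal velocity $u(y)$, and let each vehicle choose a vertical velocity of $0$ or $1$. Two vehicles that choose differently are level with each other at horizontal distance

$$|\Delta x-\Delta y\,\Delta u|. \tag{5}$$

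We choose the columns, the rows and $u$ so that, up to scaling and rounding, (5) is the absolute value of an algebraic integer whose other conjugates are bounded. Such a number is either zero or bounded away from zero. The other conjugates of $\Delta y\,\Delta u$ are all positive, and we use this to exclude zero. The horizontal motion is then undone, leaving only each vehicle's own choice.

### B. Proposed Controller

A vehicle is *ready* at a site if its rear axle is on the site and its velocity equals a fixed vector $V_0$, chosen in Appendix C. All moves of stride $b$ take the same time $T$.

Given $q$, let $P_i$ be the point of $bs\mathbb Z^2$ nearest to $q(iT)$, with a fixed rule for ties, and put $P_{-1}=P_0$. The vehicle starts ready at $P_0$. During $[iT,(i+1)T]$ it performs the move from $P_{i-1}$ with direction

$$w_i=(P_i-P_{i-1})/(bs). \tag{6}$$

### C. Main Results

We first show that all vehicles can switch together, whatever directions they have chosen.

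**Proposition III.1 (Switch).** *For all $m\ge1$ and $k\ge2$ there are an integer $s\ge12Kk^2$ and a constant $C_1$ with the following property. For every $n\ge1$, every site $P\in[-n,n]^2$ and every $w\in\mathcal W$, there is a route from $P$ to $P+o(w)$ that stays within $s/2$ of $P$. For fixed $n$ these routes have the same number of flights, at most $C_1n^{1/m}$, and any two that start at different sites are clear.*

*Proof:* See Appendices A and B.

**Proposition III.2 (Moves).** *Let also $\delta\in(0,1)$ and $v_0=\delta v_{\max}/3$. There are $V_0$ and $C_2$ such that, for all $n\ge1$ and $b\ge1$, every move of stride $b$ between sites of $[-n,n]^2$ can be driven admissibly, from ready state to ready state, in a common time*

$$T\le\frac{bsk}{v_{\max}-v_0}+C_2n^{1/m}. \tag{7}$$

*The vehicle stays within $C_2b$ of its starting site, and its input is zero except for a total time of at most $C_2n^{1/m}$. Two such moves that begin together, with different starting sites and different final sites, are cone-safe throughout.*

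*Proof:* See Appendix C.

**Theorem III.3 (Cone filter).** *For all $\varepsilon,\delta\in(0,1)$ there is a constant $C$ such that, for all $L\ge1$ and $D\ge C$, the controller (6) with suitable $m,k,n,b$ is a cone filter with parameters $(L,D,\bar v)$, where*

$$\bar v=(1-\delta)\,v_{\max}\,\min\Bigl\{1,\frac{D}{CL^\varepsilon}\Bigr\}. \tag{8}$$

*Proof:* See Appendix D.

When only the goals are prescribed, the loss at constant spacing is additive.

**Theorem III.4 (Reconfiguration).** *For every $\varepsilon\in(0,1)$ there are a spacing $s_*$, a ready velocity $V_0$ and a constant $C$ such that the following holds for all $L\ge1$. Let vehicles be ready at distinct points of $s_*\mathbb Z^2\cap[0,L]^2$. Give them distinct goals in the same set, each within distance $d$ of its vehicle. Then admissible trajectories make all vehicles ready at their goals within time $C(d+L^\varepsilon)$, with every pair cone-safe at every time.*

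*Proof:* See Appendix D.

### D. Choosing the Clearance

Taking $D=CL^\varepsilon$ in (8) gives tracking in real time at speed $(1-\delta)v_{\max}$. Taking $D=C$ gives a fleet of constant density, slowed by a factor $O(L^\varepsilon)$. In either case, letting $\varepsilon$ decrease slowly with $L$ makes the loss $L^{o(1)}$.

The nominal paths may come from any planner or barrier function that maintains distance $D$. Theorem III.3 therefore limits what any relaxation of the cone can gain in this setting. Every motion with clearance $CL^\varepsilon$ and speed at most $(1-\delta)v_{\max}$ is shadowed by one that obeys the unrelaxed cone.

## IV. Evaluation

Our comparison is analytical. A filter *uses at most $M$ velocities* if, at each time, the velocity $V$ of $F(q)$ takes at most $M$ values as $q$ varies. An example is any filter that runs translates of $M$ motion primitives on a common clock.

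**Proposition IV.1 (Few velocities).** *There is $c_0>0$ such that every cone filter with $L,D\ge1$ and $0<\bar v\le v_{\max}$ that uses at most $M$ velocities satisfies $M^2D^3\ge c_0L\bar v$.*

*Proof:* See Appendix E.

| Filter | Clearance at fixed speed | Speed at fixed clearance |
|---|---|---|
| Any filter with bounded $M$ | $\Omega(L^{1/3})$ | $O(L^{-1})$ |
| Theorem III.3 | $O(L^\varepsilon)$ | $\Omega(L^{-\varepsilon})$ |

Polynomially many velocities, which the switch obtains from its rows, are thus necessary for a subpolynomial loss.

## V. Conclusion

Cooperating bicycles that start on a grid with a common velocity can follow any sufficiently separated paths outside all collision cones, with a loss smaller than every power of the size of the workspace. This is an existence result. Its constants are large, it assumes exact execution, and it guarantees membership in the safe set rather than a barrier inequality with a prescribed class-$\mathcal K$ function. We do not know whether the loss can be made constant, or whether Theorem III.4 holds for arbitrary separated starting positions.

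## References

[1] P. Fiorini and Z. Shiller, "Motion planning in dynamic environments using velocity obstacles," *Int. J. Robotics Research*, 17(7), 1998.

[2] P. Thontepu et al., "Collision cone control barrier functions for kinematic obstacle avoidance in UGVs," *Indian Control Conference*, 2023.

[3] J. van den Berg, S. J. Guy, M. Lin and D. Manocha, "Reciprocal n-body collision avoidance," in *Robotics Research*, Springer, 2011.

[4] H. K. Park, T. Kim and D. Panagou, "Beyond collision cones: Dynamic obstacle avoidance for nonholonomic robots via dynamic parabolic control barrier functions," *ICRA*, 2026.

[5] A. Kashiri and Y. Yazıcıoğlu, "SC3BF: Shifted collision cone control barrier function for dynamic obstacle avoidance," arXiv:2610.08332, 2026.

[6] L. Pallottino, E. Feron and A. Bicchi, "Conflict resolution problems for air traffic management systems solved with mixed integer programming," *IEEE Trans. Intelligent Transportation Systems*, 3(1), 2002.

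[7] E. Lalish and K. A. Morgansen, "Distributed reactive collision avoidance," *Autonomous Robots*, 32, 2012.

[8] K. Kuperberg, "A nonparallel cylinder packing with positive density," *Mathematika*, 37, 1990.

[9] I. Benjamini, A. Shamov and B. Weiss, "Non-colliding billiards in the plane," arXiv:2605.23575, 2026.

[10] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," arXiv:1801.01689, 2018.

[11] T. Guo and J. Yu, "Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time," arXiv:2201.08976, 2022.

[12] C. Tomlin, G. J. Pappas and S. Sastry, "Conflict resolution for air traffic management: A study in multiagent hybrid systems," *IEEE Trans. Automatic Control*, 43(4), 1998.

[13] C. Pohoata, "The sharp exponent for the minimal distance problem," preprint, 2026. Cited from memory, for the idea only.

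[14] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci.*, 32, 1946.

[15] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

## Appendix A. The Arithmetic Rows and Columns

The following lemma bounds (5) from below. It shifts column $x$ by $e(x)$ and row $y$ by $f(y)$, and places $K$ further copies of each row above it.

**Lemma A.1.** *For all $m,K\ge1$ there are a positive even integer $S$ and bounded functions $e,f:\mathbb Z\to\mathbb Z$ and $u,\varphi:\mathbb Z\to\mathbb R$ with the following property. Let $n\ge1$, let $x,x',y,y'\in\mathbb Z$ with $|y-y'|\le2n$, and let $c,c'\in\{0,\dots,K\}$. Put*

$$\begin{aligned}
\Delta X&=x+e(x)-x'-e(x'),\\
\Delta Y&=y+f(y)+cS-y'-f(y')-c'S,\\
\Delta U&=u(y)+c-u(y')-c'.
\end{aligned}$$

*If $\Delta Y\ne0$ and $\varphi(x)-\varphi(x')<n^{-1/m}$, then*

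$$|\Delta X-\Delta Y\,\Delta U|\ge1+|\Delta U|. \tag{9}$$

*Proof. Step 1: the field.* Let

$$G(t)=\prod_{j=0}^m(t+3j)-1 .$$

This polynomial is irreducible over $\mathbb Q$, by a classical argument of Schur. Otherwise $G=G_1G_2$ with monic integer factors of degree at most $m$. Since $G_1G_2=-1$ at the $m+1$ integers $-3j$, the sum $G_1+G_2$ vanishes there and hence identically, which is impossible for monic polynomials.

At $t=3/2-3j$, for $j=0,\dots,m+1$, the product in $G$ has sign $(-1)^j$ and absolute value greater than $1$. So $G$ has a root between each two consecutive such points. Since $G(0)=-1<0<G(3/2)$, one root $\alpha_0$ is positive, and the other roots $\alpha_1,\dots,\alpha_m$ are negative.

Let $\mathcal O=\mathbb Z[\alpha_0]$, and let $\sigma_j:\mathcal O\to\mathbb R$ be the embedding with $\sigma_j(\alpha_0)=\alpha_j$. The norm of a nonzero algebraic integer is a nonzero integer, so

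$$\prod_{j=0}^m|\sigma_j\gamma|\ge1\qquad\text{for all }\gamma\in\mathcal O\setminus\{0\}. \tag{10}$$

For $z=(z_1,z_2)\in\mathcal O^2$ define

$$N(z)=z_1^2-\alpha_0z_2^2,\qquad Y(z)=z_1+\sqrt{\alpha_0}\,z_2,\qquad U(z)=z_1-\sqrt{\alpha_0}\,z_2 .$$

Then $N(z)=Y(z)U(z)\in\mathcal O$. For $z\ne0$ and $j\ge1$,

$$\sigma_jN(z)=(\sigma_jz_1)^2+|\alpha_j|(\sigma_jz_2)^2>0. \tag{11}$$

*Step 2: the functions.* The image of $\gamma\mapsto(\sigma_j\gamma)_{j=0}^m$ is a full lattice in $\mathbb R^{m+1}$, because the Vandermonde matrix of the roots is invertible. Hence the image of

$$z\mapsto\bigl(Y(z),U(z),(\sigma_jz_1,\sigma_jz_2)_{j=1}^m\bigr)$$

is a full lattice in $\mathbb R^{2m+2}$. Choose $W\ge1$ so that every point of either space is within $W$ of its lattice in the maximum norm. Set

$$H=2W+K,\qquad B=H+\bigl(1+\max_j|\alpha_j|\bigr)H^2,$$

and take an even integer $S\ge2(1+H)B^m$.

For each integer $x$, choose $\gamma(x)\in\mathcal O$ whose image is within $W$ of $(x/S,0,\dots,0)$. For each integer $y$, choose $z(y)\in\mathcal O^2$ whose image is within $W$ of $(y/S,0,\dots,0)$. Define

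$$\begin{aligned}
e(x)&=\lfloor S\gamma(x)\rfloor-x, &\qquad \varphi(x)&=2H^2\sum_{j=1}^m\sigma_j\gamma(x),\\
f(y)&=\lfloor SY(z(y))\rfloor-y, & u(y)&=U(z(y)).
\end{aligned}$$

All four functions are bounded.

*Step 3: excluding zero.* Put $\gamma=\gamma(x)-\gamma(x')$ and $z=z(y)-z(y')+(c-c',0)$. Then

$$|\Delta X-S\gamma|<1,\qquad|\Delta Y-SY(z)|<1,\qquad\Delta U=U(z). \tag{12}$$

Since $\Delta Y$ is a nonzero integer, $z\neq0$, and (11) gives $N(z)\ne0$. We have $|U(z)|\le H$ and $|Y(z)|\le2n/S+H\le2Hn$, so $|N(z)|\le2H^2n$.

By (10), the product of the $m$ positive numbers (11) is at least $(2H^2n)^{-1}$. The largest of them is therefore at least $(2H^2n)^{-1/m}$, and

$$\sum_{j=1}^m\sigma_jN(z)\ \ge\ \frac{n^{-1/m}}{2H^2}\ >\ \frac{\varphi(x)-\varphi(x')}{2H^2}\ =\ \sum_{j=1}^m\sigma_j\gamma .$$

Hence $Q:=\gamma-N(z)$ is a nonzero element of $\mathcal O$.

*Step 4: the margin.* For $j\ge1$, each of $|\sigma_j\gamma|$, $|\sigma_jz_1|$ and $|\sigma_jz_2|$ is at most $H$, so $|\sigma_jQ|\le B$. By (10), $|Q|\ge B^{-m}$. Finally, (12) gives

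$$|\Delta X-\Delta Y\,\Delta U|\ \ge\ S|Q|-(1+H)\ \ge\ 1+H\ \ge\ 1+|\Delta U|. \qquad\blacksquare$$

## Appendix B. Proof of Proposition III.1

Take $S,e,f,u,\varphi$ from Lemma A.1. We write the position of a vehicle from site $(x,y)$ as $(x+\xi,y+\eta)$ and call $(\xi,\eta)$ its *offset*. Every offset below is bounded by a constant that depends only on $m$ and $k$, and not on $s$ or $n$. We choose $s\ge12Kk^2$ so large that $|\xi|,|\eta|<s/4$ throughout. Then the abscissa of a vehicle determines $x$ and $\xi$, and its ordinate determines $y$ and $\eta$. Vehicles from different sites are always more than $1$ apart.

A flight of the fleet is a *row shear* if all ordinates are integers and each displacement is horizontal and depends only on the ordinate. A row shear is clear. Indeed, two vehicles with equal ordinates have no relative motion, and any other two have a relative motion on a horizontal line at distance at least $1$ from the origin. *Column shears* are defined in the same way and are also clear.

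*Step 1: entering the arithmetic grid.* Write $e=e(x)$ and $f=f(y)$. The four flights

$$\eta\leftarrow\eta+e,\qquad \xi\leftarrow\xi+\eta+f,\qquad \eta\leftarrow\eta+\xi-2e,\qquad \xi\leftarrow\xi-f \tag{13}$$

are alternately column and row shears on integer offsets. Their composition is

$$(\xi,\eta)\mapsto(\xi+\eta+e,\ \xi+2\eta+f). \tag{14}$$

Starting from $(0,0)$, each vehicle reaches offset $(e,f)$.

*Step 2: recording the direction.* Each vehicle keeps a counter $c\le K-1$, initially $0$, and has offset $(e,f+cS)$ between rounds. Define its *level* by

$$\lambda(x)=\lfloor n^{1/m}\varphi(x)\rfloor .$$

There are $O(n^{1/m})$ possible levels. For each such level $\ell$ we run $K-1$ rounds.

In a round for level $\ell$, a vehicle sets $\chi=1$ if $\lambda(x)<\ell$, or if $\lambda(x)=\ell$ and $c<c(w)$. Otherwise it sets $\chi=0$. With $U=u(y)+c$, it performs three flights, with displacements

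$$\tfrac S2\,(U,\ \chi),\qquad -\tfrac S2\,(2U+\chi,\ 0),\qquad \tfrac S2\,(U+\chi,\ \chi). \tag{15}$$

Their sum is $(0,\chi S)$. In a fourth flight, the vehicles with $\lambda(x)<\ell$ move by $(0,-S)$, which is a column shear. The vehicles of level $\ell$ then add $\chi$ to their counters.

We check that the flights (15) are clear. At the start of the first, two vehicles have relative position $(\Delta X,\Delta Y)$ in the notation of Lemma A.1. Their relative displacement is $\frac S2(\Delta U,\chi-\chi')$. There are three cases.

- If $\Delta Y=0$, then $y=y'$ and $c=c'$, so $\Delta U=0$. The sites differ, so $|\Delta X|\ge1$. The relative displacement is vertical or zero, and (3) holds.
- If $\Delta Y\ne0$ and $\chi=\chi'$, the relative displacement is horizontal or zero. Since $|\Delta Y|\ge1$, (3) holds.
- If $\Delta Y\ne0$ and $\chi\ne\chi'$, label the vehicles so that $\chi=1$ and $\chi'=0$. Then $\lambda(x)\le\ell\le\lambda(x')$, so $\varphi(x)-\varphi(x')<n^{-1/m}$. By (9),
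$$\bigl|\det\bigl((\Delta X,\Delta Y),(\Delta U,1)\bigr)\bigr|\ge1+|\Delta U|\ge\|(\Delta U,1)\|,$$
which is (3).

During the second flight the ordinate is the integer $y+f+(2c+\chi)S/2$. It determines $y$ and $2c+\chi$, and hence $2U+\chi$. This flight is therefore a row shear.

The third flight ends at offset $(e,f+(c+\chi)S)$. The three cases above apply at its end, with $c+\chi\le K$ in place of $c$.

After all rounds, every vehicle has $c=c(w)$.

*Step 3: reaching $o(w)$.* The map (14) sends $(-cS,cS)$ to $(e,f+cS)$. Undoing the four shears (13) therefore brings each vehicle to offset $(-cS,cS)$. Its ordinate now determines $w$, so a row shear takes it to $(o_1(w),cS)$. By (4), $o_1(w)\equiv c(w)\pmod K$. Its abscissa therefore determines $w$, and a column shear takes it to $o(w)$.

The route depends only on the site, $w$ and $n$, and has $O(n^{1/m})$ flights. $\blacksquare$

## Appendix C. Proof of Proposition III.2

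*Step 1: the moves are clear.* The first switches of two moves are clear because their starting sites differ. The reversed switches are clear because their final sites differ.

The cruise starts at relative position $\Delta P+\Delta o$, where $\Delta P\in s\mathbb Z^2\setminus\{0\}$, and has relative displacement $bs\,\Delta w$. If $\Delta w=0$, then $\Delta o=0$ and (3) holds. Otherwise (4) gives

$$\det(\Delta o,\Delta w)=K\|\Delta w\|^2+\Delta c\,\Delta w_2 .$$

Since $1\le\|\Delta w\|\le2k$ and $|\Delta c|\le K-1$, this number lies between $\|\Delta w\|$ and $6Kk^2\le s/2$. Also, $\det(\Delta P,\Delta w)$ is a multiple of $s$. Hence $|\det(\Delta P+\Delta o,\Delta w)|\ge\|\Delta w\|$, which is (3).

*Step 2: paths that a bicycle can drive.* By (1), the rear axle $g=p-\ell_r(\cos\theta,\sin\theta)$ satisfies $\dot g=V$. Conversely, a $C^1$, piecewise $C^2$ path $g$ with $\dot g\ne0$ determines a solution of (1), with

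$$|a|\le\|\ddot g\|,\qquad|\beta|\le\ell_r\|\ddot g\|/\|\dot g\|^2 .$$

Choose $V_0$ of length $v_0$ that is parallel to no nonzero $w\in\mathcal W$. Choose $v_-\in(0,v_0/2]$ no larger than the distance from $V_0$ to any of the lines $\mathbb Rw$. Put $a_0=\min\{a_{\max},\beta_{\max}v_-^2/\ell_r\}$. Then every such path with

$$v_-\le\|\dot g\|\le v_{\max},\qquad\|\ddot g\|\le a_0 \tag{16}$$

is admissible.

*Step 3: driving one flight.* We assign each flight a bound $R$ on its length and a speed $v_1$, both common to the fleet. In a switch, $R=s$ and $v_1=v_0/2$. In the cruise, $R=bsk$ and $v_1=v_{\max}-v_0$. Put

$$T_0=\frac{R}{2v_1}+\frac{v_1}{a_0}.$$

Let $\Gamma$ be one lap of a racetrack, driven from the origin at speed $v_0$. It consists of a straight with velocity $V_0$ for time $T_0$, a left half-turn of radius $v_0^2/a_0$, a straight with velocity $-V_0$ for time $T_0$, and a second such half-turn. It ends at the origin with velocity $V_0$.

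Define $\mu(t)$ to start at $0$ and be constant on the turns. On each straight, let $R\dot\mu$ be the convolution of $v_1\mathbf 1_{[0,R/(2v_1)]}$ with the uniform density on $[0,v_1/a_0]$. Then $\mu$ increases by $1/2$ on each straight, $\dot\mu$ vanishes at its ends, $R\dot\mu\le v_1$ and $R|\ddot\mu|\le a_0$. A vehicle whose flight goes from $Z$ to $Z+A$ drives

$$g(t)=Z+\Gamma(t)+\mu(t)A. \tag{17}$$

On the turns, its speed is $v_0$ and its acceleration has length $a_0$. On the straights, $\dot g=\pm V_0+\dot\mu A$, so the upper bounds of (16) hold. The lower bound holds in a switch because $\|\dot\mu A\|\le v_0/2$, and in the cruise because $A\in\mathbb Rw$. Each flight begins and ends with velocity $V_0$, so successive flights join admissibly.

A flight lasts $R/v_1+O(1)$, and $\|\Gamma\|=O(R)$. During the cruise the input vanishes outside the two turns and four ramps, which take time $O(1)$. Together with Proposition III.1, this gives (7) and the bounds on distance and input.

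*Step 4: cone safety.* The functions $\Gamma$ and $\mu$ are common to the fleet, so (17) gives

$$(g-g')+\tau(V-V')=(Z-Z')+(\mu+\tau\dot\mu)(A-A').$$

By (3), this vector has length at least $1$. Replacing $g-g'$ by $p-p'$ changes it by at most $2\ell_r=1-r$, which proves (2). $\blacksquare$

## Appendix D. Proofs of the Theorems

### A. Proof of Theorem III.3

Apply Proposition III.2 with $m=\lceil1/\varepsilon\rceil$, $k=\lceil6/\delta\rceil$ and $n=2L$. Put

$$C_3=2ks+C_2,\qquad C=C_3\max\{1,4C_2v_{\max}\},\qquad b=\lfloor D/C_3\rfloor,\qquad h=bs .$$

Then $b\ge1$ and $C_3b\le D\le2C_3b$. The multiple of $h$ nearest to a number in $[0,L]$ lies in $[0,2L]$, so every $P_i$ lies in $[-n,n]^2$.

We first check that $w_i\in\mathcal W$. By (7), (8) and $n^{1/m}\le2L^\varepsilon$,

$$\bar vT\ \le\ \frac{1-\delta}{1-\delta/3}\,kh+\frac{2C_2v_{\max}D}{C}\ \le\ \Bigl(1-\frac{2\delta}3\Bigr)kh+h\ \le\ (k-3)h .$$

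Hence $\|P_i-P_{i-1}\|\le\bar vT+\sqrt2\,h\le kh$.

The move during $[iT,(i+1)T]$ uses $q$ only up to time $iT$, which gives (F1). During this move,

$$\|p(t)-q(t)\|\le\|p(t)-P_{i-1}\|+\|P_{i-1}-q(t)\|\le C_2b+h+2\bar vT\le C_3b\le D,$$

which gives (F2). Finally, points at distance at least $D>\sqrt2\,h$ have different nearest points in $h\mathbb Z^2$. Two paths as in (F3) therefore produce moves with different starting sites and different final sites, and Proposition III.2 gives (F3). $\blacksquare$

### B. Proof of Theorem III.4

We use Beneš's theorem [15]: every permutation of $\{0,1\}^t$ is a product of $2t-1$ permutations, of which the $i$-th changes only coordinate $\min(i,2t-i)$.

Apply Proposition III.2 with $m=\lceil2/\varepsilon\rceil$, $k=2$ and $\delta=1/2$, and put $s_*=3s$. We may assume $d\le2L$. Let $J\ge0$ be the least integer with $2^Js_*\ge d$, and partition $s_*\mathbb Z^2$ into blocks of $2^J\times2^J$ points. The *class* $w\in\{-1,0,1\}^2$ of a vehicle is the index of its goal block minus that of its starting block.

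First, each vehicle makes the move with direction $w$ and stride $3\cdot2^J+1$. It arrives in the translate by $sw$ of its goal block. Different classes now occupy different cosets of $3s\mathbb Z^2$ in $s\mathbb Z^2$, and each class has been translated as a whole. The final sites of this move are therefore distinct.

Next, fix a class $w$ and a translated block. Sending each of its vehicles to its goal plus $sw$ is an injective map, which we extend to a permutation of the block. Label the points of the block by the $2J$ binary digits of their two indices. If $J\ge1$, Beneš's theorem gives $4J-1$ stages, which use each digit at most twice and in the same order for all blocks and classes. A stage that changes a digit of weight $2^j$ is a move of stride $3\cdot2^j$ whose directions are zero or unit vectors. Its starting sites are distinct, and so are its final sites. If $J=0$, no stage is needed.

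Last, a move with stride $1$ and direction $-w$ takes every vehicle to its goal.

All sites used lie in $[-n,n]^2$ for some $n=O(L)$. There are $O(1+\log L)$ moves, and their strides sum to $O(2^J)=O(d+1)$. By Proposition III.2, all pairs are cone-safe throughout, and the total time is

$$O\bigl(d+L^{\varepsilon/2}(1+\log L)\bigr)=O(d+L^\varepsilon). \qquad\blacksquare$$

## Appendix E. Proof of Proposition IV.1

If $D>L/6$, the claim holds with $c_0=1/(6v_{\max})$, so let $D\le L/6$. Consider the points $Z$ of $5D\mathbb Z^2\cap[0,L/2]^2$, of which there are at least $(L/10D)^2$. Attach two nominal paths to each. Path $0$ stays at $Z$. Path $1$ moves at speed $\bar v$ to $Z+(3D,0)$ and stops there at time $T=3D/\bar v$. Paths attached to different points are always at least $2D$ apart. Write $p_Z^0,p_Z^1$ for the two filtered positions.

*Step 1: many vehicles branch together.* By (F1), $p_Z^0(0)=p_Z^1(0)$. By (F2), their distance at time $T$ is at least $D>r/4$. Let $t_Z$ be the first time at which it equals $r/4$. We say that $Z$ *branches* at a time $t\le t_Z$ if its two velocities $V$ differ at that time.

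At almost every time when these velocities agree, so do the two values of $\dot p$. Indeed, either both speeds are zero, or the headings agree, and then their derivatives $v\beta/\ell_r$ agree almost everywhere. Since $\|\dot p\|\le v_*:=v_{\max}\sqrt{1+\beta_{\max}^2}$, each $Z$ branches on a set of times of measure at least $r/(8v_*)$.

Averaging over $[0,T]$ and then over pairs of velocities gives a time at which at least

$$\frac1{M^2}\Bigl(\frac L{10D}\Bigr)^2\frac{r}{8v_*T} \tag{18}$$

points branch with the same ordered pair of velocities $(V^0,V^1)$.

*Step 2: they need separate lanes.* Project their positions $p_Z^0$ onto the normal of $V^1-V^0$. Suppose that the projections for two points $Z,Z'$ are less than $r/4$ apart. After exchanging $Z$ and $Z'$ if necessary, some $\tau\ge0$ gives

$$\|p_Z^0-p_{Z'}^0+\tau(V^1-V^0)\|<r/4 .$$

Since $\|p_Z^1-p_Z^0\|\le r/4$, trajectory $1$ of $Z$ and trajectory $0$ of $Z'$ violate (2). This contradicts (F3).

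The projections are therefore at least $r/4$ apart. They lie in an interval of length $2L$, so (18) is at most $9L/r$. Substituting $T=3D/\bar v$ gives $M^2D^3\ge r^2L\bar v/(21600\,v_*)$. $\blacksquare$
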